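# Truncation and Composition: The Exact Cost of Building Global Kernels From Local Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural operators truncate their kernels to a ball of radius $r$ and rely on composition to restore long-range interactions. We determine what this costs. For convolutions on $\mathbb R^d$, $d\ge2$, we prove that exactly $L^d$ trainable filters of radius $r$ are necessary and sufficient to represent the smooth kernels of radius $Lr$. The count equals the ratio of volumes, even though each filter has infinitely many parameters and balls do not tile. The lower bound holds at every depth and width, and with nonlinear activations such as ReLU. The upper bound is attained with smooth filters at the minimal depth $L$. If the layers need not be translation equivariant, then $L$ single-channel layers suffice for every kernel with more than $(L-1)d/2$ derivatives, and this exponent is sharp.

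## 1. Introduction

Neural operators (Kovachki et al., 2021) approximate maps between function spaces by composing integral operators with pointwise nonlinearities. A general integral operator costs $O(J^2)$ operations on $J$ points. The graph neural operator lowers this to $O(r^dJ^2)$ by integrating only over a ball of radius $r$.

Section 4.1 of that work argues that truncation loses no expressive power: any sufficiently regular kernel should be a composition of about $\log_2(1/r)$ truncated kernels, at lower total cost. This count needs a correction, because ranges add under composition, so order $1/r$ layers are required to cross the domain. The corrected count would still save a factor $r^{d-1}$. But crossing the domain is only a necessary condition for a factorization to exist. We therefore ask: *how many kernels of radius $r$ does it take to build a kernel of radius $Lr$?*

### 1.1 Our Approach

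**A volume law.** We prove that a generic smooth kernel cannot be assembled, by sums and convolutions, from filters whose supports have smaller total volume than its own. Approximating such kernels by a linear network requires exponentially large weights. Nonlinear activations do not help with exact representation.

**An algebraic tiling.** We show that the volume bound is attained. Cutting the kernel into pieces cannot achieve this, since $L^d$ balls of radius $r$ do not cover a ball of radius $Lr$. We use an identity in a graded ring instead.

**The role of equivariance.** General truncated kernels obey no volume law. For them the proposed factorization exists at the corrected depth, and we find the regularity it requires. Table 1 summarizes the results.

| Target of radius $Lr$ | Layers of radius $r$ | Scalar kernels needed |
|---|---|---|
| Smooth convolution | Convolutions | Exactly $L^d$ trainable; $(1+o(1))L^d$ in total |
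| Smooth radial convolution | Convolutions | At most $6L$ |
| Any $C^s$ kernel, $s>(L-1)d/2$ | General | $L$ |
| Some $C^s$ kernels, $s<(L-1)d/2$ | General, square integrable | No number suffices |

*Table 1: The cost of truncation and composition for $d\ge2$.*

### 1.2 Background and Context

On a fixed grid, a filter has finitely many entries, and counting them gives a lower bound. Neural operators are defined before any grid is chosen. A filter of arbitrarily small radius then has infinitely many degrees of freedom, and hidden layers may store information at arbitrarily fine scales. The third row of Table 1 shows that they can exploit this. The first row shows that translation equivariance prevents it.

## 2. Problem Setting

Let $B=\{x\in\mathbb R^d:|x|<r\}$. Functions and measures are real. For a finite measure $g$, we write $\|g\|$ for its total variation and $\hat g(\xi)=\int e^{-ix\cdot\xi}\,dg(x)$. The norm of $v\mapsto g*v$ on $L^2$ is $\|g\|_{\rm op}=\sup|\hat g|$. The Lebesgue measure of a set $K$ is $|K|$.

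A subset of $C_c^\infty(U)$ is *bounded* if its members are supported in one compact subset of $U$ and each derivative is uniformly bounded. Such a set plays the role of a class of target kernels.

**Definition 1.** A *filter* is a finite measure supported in $\bar B$. It is *smooth* if it lies in $C_c^\infty(B)$. A *network* of depth $T$ is a map $\mathcal G:v_0\mapsto v_T$ between scalar functions on $\mathbb R^d$, given by
$$v_{t+1}=\sigma_t(\kappa_t*v_t+b_t),\qquad t=0,\dots,T-1.$$
Here $\kappa_t$ is a matrix of filters and $b_t$ is a constant vector. The activations act componentwise, are locally Lipschitz, and have one-sided derivatives everywhere. The network is *linear* if $\sigma_t=\mathrm{Id}$ and $b_t=0$. It *computes* $f$ if $\mathcal G(v)=f*v$ for all $v\in C_c(\mathbb R^d)$. Its *size* is the number of matrix entries that are not multiples of $\delta_0$.

Thus lifting, projection and pointwise linear terms are allowed at no cost. Under direct quadrature, applying $L^d$ filters costs the same as applying one kernel of radius $Lr$.

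An *architecture* fixes the depth and widths, and declares each entry to be *frozen* (a given filter), *pointwise* (any multiple of $\delta_0$), or *trainable* (any filter). It *represents* a set of kernels if each is computed by one of its networks. The kernel of a linear network is a polynomial $\mathcal P(g_1,\dots,g_N)$ in its non-frozen entries, with convolution as the product and finite measures as coefficients.

## 3. Convolution Kernels

Subsection 3.1 gives the lower bound, Subsection 3.2 the construction, and Subsection 3.3 the resulting count.

### 3.1 The Volume Law

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $C_K^\infty$ be the Fréchet space of smooth functions supported in $K$. Let $G_K\subset C_K^\infty$ be the Banach space with norm
$$\|f\|_G=\sup_\xi e^{|\xi|^{1/4}}|\hat f(\xi)|.$$

**Theorem 2.** *Let $K_1,\dots,K_N$ be compact sets with $\sum_j|K_j|<|K|$, and let $\mathcal P$ be a polynomial whose coefficients are finite measures. Set*
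$$\mathcal R_M=\{\mathcal P(g_1,\dots,g_N):\ \operatorname{supp}g_j\subset K_j,\ \|g_j\|\le M\}.$$

1. *The set $\bigcup_M\mathcal R_M$ meets each of $C_K^\infty$ and $G_K$ in a meagre set.*
2. *For every $s\ge0$ there is $c>0$ such that, for each $M\ge2$, some $f\in C_K^\infty$ with $\|f\|_{H^s}\le1$ satisfies*
$$\inf_{F\in\mathcal R_M}\|f-F\|_{\rm op}\ge c\,(\log M)^{-s-d/2}.$$

The proof is in Appendix A. It uses the fact that convolution acts separately at each frequency. On a large frequency window, a filter is determined to exponential accuracy by a number of parameters proportional to the volume of its support.

**Corollary 3.** *For $f$ in a residual subset of $C_K^\infty$, every expression of $f$ as a real polynomial in compactly supported finite measures $g_j$ has $\sum_j|\operatorname{supp}g_j|\ge|K|$. If $d\ge2$, such an $f$ is not a convolution of two compactly supported integrable functions.*

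**Proof.** Regard the real coefficients as further variables supported in $\{0\}$. If the total volume is less than $|K|$, it remains so after enclosing the supports in suitable finite unions of rational boxes. Hence countably many applications of Theorem 2 give the first claim.

Suppose $f=g*g'\neq0$, and let $A,A'$ be the convex hulls of the two supports. Both have positive volume, and $A+A'\subset K$ by the Titchmarsh–Lions theorem of supports. The Brunn–Minkowski inequality gives $|K|\ge(|A|^{1/d}+|A'|^{1/d})^d>|A|+|A'|$, a contradiction. ∎

Nonlinear activations mix frequencies, so they need a separate argument.

**Proposition 4.** *If a network computes $f$, it still does so after its biases are removed and the activation of each channel is replaced by multiplication by a suitable scalar.*

**Proof.** Filters have compact support, so $\mathcal G(v)=f*v$ for all continuous $v$. One-sided directional derivatives pass through the layers by the chain rule and dominated convergence. Every such derivative of $\mathcal G$ is again $v\mapsto f*v$.

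At $v=0$ all channels are constant. The derivative there is therefore a network with the same filters, no biases, and activations of the form $u\mapsto\alpha u_+-\beta u_-$.

Take a nonlinear channel in the earliest layer that has one. Its input is $\mu*v$ for a compactly supported measure $\mu$. If $\mu=0$, replace its activation by zero. Otherwise choose $\theta\in\mathbb R^d$ with $\int e^{-\theta\cdot y}d\mu(y)\ne0$, and let $v_\theta(x)=e^{\theta\cdot x}$.

By positive homogeneity, the input $v_\theta$ feeds every channel a constant multiple of $v_\theta$. Differentiate the network at $v_\theta$. Each channel with a nonzero multiple, including the chosen one, becomes linear with a slope independent of $x$. The other activations are unchanged. Finitely many repetitions remove all nonlinear channels. ∎

### 3.2 Algebraic Tiling

**Theorem 5.** *Let $d\ge2$, let $1\le k<L$ be integers, and put $N=\lceil L/k\rceil^d$. For every bounded set $\mathcal B\subset C_c^\infty(LB)$ there are smooth filters $a_1,\dots,a_N$ such that every $f\in\mathcal B$ has the form*
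$$f=\sum_{i=1}^N a_i^{*(L-k)}*g_i,$$
*with the $g_i$ ranging over a bounded subset of $C_c^\infty(kB)$.*

The proof occupies Appendices B and C. We approximate the ball by a lattice polytope and use Noether normalization to reach a statement about forms in $d+1$ variables. This produces filters made of point masses. Smoothing them by a two-term Dixmier–Malliavin decomposition would double their number. We avoid that loss by finding a whole projective line of valid choices, and substituting two smooth functions for its coordinates.

### 3.3 The Exact Count

**Theorem 6.** *Let $d\ge2$ and $L\ge2$ be integers.*

1. *Every bounded subset of $C_c^\infty(LB)$ is represented by a linear architecture of depth $L$ with $L^d$ trainable filters, using smooth filters only. Some bounded subset is represented by no architecture with fewer trainable filters, whatever its depth, widths, frozen filters and activations.*
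2. *Every $f\in C_c^\infty(LB)$ is computed by a linear network of depth $L$ with smooth filters and size at most $L^d+C_dL^{d-1/5}$. Some such $f$ is computed by no network of size less than $L^d$.*

**Proof.** For the lower bounds, choose a closed ball $K\subset LB$ with $|K|>(L^d-1)|B|$. By Proposition 4, an architecture with fewer than $L^d$ trainable filters computes only kernels of the form in Theorem 2, with all scalars treated as variables supported in $\{0\}$. It therefore does not represent the unit ball of $G_K$, which is bounded in $C_c^\infty(LB)$. There are only countably many architectures without frozen entries, so a residual set of $f\in C_K^\infty$ requires size at least $L^d$.

The upper bound in part 1 is Theorem 5 with $k=1$. This also covers $L=2$ in part 2. For $L\ge3$, put $k=\lceil L^{3/5}\rceil$ and $q=\lceil L/k\rceil$. Apply Theorem 5 with the pair $(L,k)$ and then with $(k,1)$ to get
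$$f=\sum_{i=1}^{q^d}a_i^{*(L-k)}*\sum_{j=1}^{k^d}g_{ij}*\tilde a_j^{*(k-1)}.$$
Computing each $\tilde a_j^{*(k-1)}*v$ once gives depth $L$ and size
$$(qk)^d+k^d(k-1)+q^d(L-k)\le L^d+C_dL^{d-1/5}.\qquad∎$$

For convolution kernels, truncation and composition therefore break even in the worst case.

## 4. Kernels With Cheaper Factorizations

### 4.1 General Layers

Let $D\subset\mathbb R^d$ be open and convex. Call a kernel *truncated* if it vanishes for $|x-y|\ge r$, and write
$$(\kappa'\circ\kappa)(x,y)=\int_D\kappa'(x,z)\kappa(z,y)\,dz.$$
This subsection concerns such compositions, without pointwise terms. A composition of $T$ truncated kernels vanishes for $|x-y|\ge Tr$.

**Theorem 7.** *Let $d\ge1$, $L\ge2$ and $s>0$. Let $\mathcal K_s$ consist of the $\kappa\in C^s_{\rm loc}(\mathbb R^d\times\mathbb R^d)$ for which there is $\rho<Lr$ with $\kappa(x,y)=0$ whenever $x,y\in D$ and $|x-y|>\rho$.*

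1. *If $s>(L-1)d/2$, every $\kappa\in\mathcal K_s$ equals, on $D\times D$, a composition of $L$ continuous scalar truncated kernels.*
2. *If $s<(L-1)d/2$ and $(L-1)r<\operatorname{diam}D<\infty$, some $\kappa\in\mathcal K_s$ is not a composition of square-integrable truncated kernels, with any number of layers and channels.*

The proof is in Appendix D. The support condition is automatic when $Lr>\operatorname{diam}D$.

Taking $D=\mathbb R^d$ shows the price of equivariance. The hard convolution in Theorem 6 needs at least $L^d/c^2$ convolutional layers of width $c$, but only $L$ general layers of width one. The general layers use finer spatial scales than the input. They give no saving for arbitrary matrices on a fixed grid, where $J^2$ parameters remain necessary.

**Corollary 8.** *For $r<1/3$, the Dirichlet Green's function of $-d^2/dx^2$ on $(0,1)$ is not a composition of square-integrable truncated kernels.*

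**Proof.** The Green's function is positive on $(0,1)^2$, so at least four factors are needed. A product of $T$ Hilbert–Schmidt operators lies in the Schatten class $\mathcal S_{2/T}$. The singular values $(\pi j)^{-2}$ are not in $\ell^{1/2}$. ∎

### 4.2 Radial Kernels

Rotational symmetry restores the saving for equivariant layers.

**Proposition 9.** *Every radial $f\in C_c^\infty(LB)$ is computed by a linear network with smooth filters, depth $L$, width at most four, and size at most $6L$.*

The proof is at the end of Appendix C.

## 5. Literature Review

**Local neural operators.** Truncated kernels are used by Li et al. (2020), Kovachki et al. (2021) and Liu-Schiaffini et al. (2024). The universal approximation theorems of Kovachki et al. concern compact sets of inputs and do not count kernels. We know of no earlier proof or refutation of their factorization claim.

**Discrete convolutions.** Zhou (2020) factors one-dimensional stencils by factoring polynomials. He, Li and Xu (2021) decompose a $(2k+1)\times(2k+1)$ stencil into $k$ layers of $3\times3$ filters with up to $(2k-1)^2$ channels. These results concern a fixed grid.

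**Factorization of test functions.** Ehrenpreis asked whether every test function is a convolution of two others. The answer is no for $d\ge3$ (Rubel, Squires and Taylor, 1978), no for $d=2$ (Dixmier and Malliavin, 1978), and yes for $d=1$ (Yulmukhametov, 1999). The first two papers also show that finite sums of convolutions suffice. Corollary 3 recovers the negative answers for generic functions and extends the obstruction to all polynomial expressions. Lemma 15 is a version of the Dixmier–Malliavin construction; see also Hegde (2021).

**Powers of forms.** Fröberg, Ottaviani and Shapiro (2012) show that a general complex form of degree $Ln$ in $d+1$ variables is a sum of $L^d$ $L$-th powers. Lemma 13 is a mild variant of their key step. Our additions are the pencil in Lemma 14 and the passage to smooth functions on a ball.

**Dimension and smoothness.** Appendix A combines the method of Vitushkin and Warren (1968) for polynomial families with the density principle of Landau (1967). The two-stage count in Theorem 6 follows the idea of Paterson and Stockmeyer (1973). The link between smoothness and Schatten classes is classical; see Delgado and Ruzhansky (2017). Theorem 7 adds locality and continuity of the factors at the critical exponent.

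## 6. Conclusions

Whether truncation and composition save work depends on symmetry. General layers reach range $Lr$ with $L$ kernels, provided the target has $d/2$ derivatives for each hidden layer, and slightly more. Convolutional layers need exactly $L^d$ trainable kernels in the worst case, although $O(L)$ suffice for radial targets.

### 6.1 Future Directions

Our exact count assumes an integer ratio of radii and a domain without boundary. The quantitative bound in Theorem 2 is proved for linear networks only, and we have not optimized the norms of the filters in Theorem 5. For $L=2$ with all filters trainable, Theorem 6 places the optimal width of a two-layer network between $2^{d-1}$ and $2^d$. Its value is open.

## References

- J. Delgado and M. Ruzhansky. Schatten–von Neumann classes of integral operators. arXiv:1709.06446, 2017.
- J. Dixmier and P. Malliavin. Factorisations de fonctions et de vecteurs indéfiniment différentiables. *Bull. Sci. Math.* 102, 1978.
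- R. Fröberg, G. Ottaviani and B. Shapiro. On the Waring problem for polynomial rings. *PNAS* 109, 2012.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
- J. He, L. Li and J. Xu. Approximation properties of deep ReLU CNNs. arXiv:2109.00190, 2021.
- D. Hegde. Schwartz functions, Hadamard products, and the Dixmier–Malliavin theorem. arXiv:2103.05495, 2021.
- N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart and A. Anandkumar. Neural operator: learning maps between function spaces. arXiv:2108.08481, 2021.
- H. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117, 1967.
- Z. Li et al. Neural operator: graph kernel network for partial differential equations. arXiv:2003.03485, 2020.
- M. Liu-Schiaffini et al. Neural operators with localized integral and differential kernels. arXiv:2402.16845, 2024.
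- M. Paterson and L. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.* 2, 1973.
- L. Rubel, W. Squires and B. Taylor. Irreducibility of certain entire functions with applications to harmonic analysis. *Ann. of Math.* 108, 1978.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133, 1968.
- R. Yulmukhametov. Solution of the Ehrenpreis factorization problem. *Sb. Math.* 190, 1999.
- D.-X. Zhou. Universality of deep convolutional neural networks. *Appl. Comput. Harmon. Anal.* 48, 2020.

## Appendix A.

This appendix proves Theorem 2. Auxiliary symbols are local to each appendix.

We use Warren's bound in the following form (Goldberg and Jerrum, 1995). If $u\ge p$, then $u$ real polynomials of degree at most $\nu$ in $p$ variables have at most $(8e\nu u/p)^p$ sign patterns in $\{-,0,+\}^u$.

**Lemma 10.** *For $\gamma<1$ and $\nu\ge1$ there is $c>0$ with the following property. If $1\le p\le\gamma m$ and $\Phi:\mathbb R^p\to\mathbb R^m$ is polynomial of degree at most $\nu$, then some point of the closed unit ball has distance at least $c$ from the image of $\Phi$.*

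**Proof.** Let $q\ge2$, and suppose every point of the grid $\{1,\dots,q\}^m$ is within $\sqrt m$ of the image of $q\sqrt m\,\Phi$. Round each image point coordinatewise to a nearest grid point, breaking ties downward. The result is determined by the signs of $(q-1)m$ polynomials. So the number of grid points obtained is at most
$$(8e\nu qm/p)^p\le(8e^2\nu)^mq^{\gamma m}.$$
Every grid point is within $2\sqrt m$ of one of these. By comparing volumes, a ball of that radius contains at most $C^m$ integer points, with $C$ absolute. Hence $q^{1-\gamma}\le8e^2\nu C$. Choose a larger $q$, rescale, and take $c=1/q$. ∎

Fix $0<\eta<1/(2d)$. For small $h>0$, let $Q_h=[-(1-\eta)\pi/h,(1-\eta)\pi/h]^d$. Constants may depend on $\eta$ but not on $h$.

**Lemma 11.** *For every finite measure $g$ supported in a compact set $K'$, there is a measure $g^h$ on $h\mathbb Z^d\cap(K'+[-\eta,\eta]^d)$ with*
$$\sup_{Q_h}|\hat g-\widehat{g^h}|\le C\|g\|e^{-c/h}.$$

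**Proof.** Put $n=\lfloor\eta^2/(2h)\rfloor$, $\beta=\pi\eta/(2n)$, and
$$w(u)=\frac{\sin(\pi(1-\eta/2)u)}{\pi u}\Big(\frac{\sin\beta u}{\beta u}\Big)^n.$$
Its transform is the indicator of $|\theta|\le\pi(1-\eta/2)$, convolved with $n$ uniform densities on $[-\beta,\beta]$. Thus $\hat w=1$ for $|\theta|\le(1-\eta)\pi$ and $\hat w=0$ for $|\theta|\ge\pi$. The Fourier series of $\hat w(\theta)e^{-it\theta}$ gives
$$e^{-it\theta}=\sum_{k\in\mathbb Z}w(t-k)e^{-ik\theta},\qquad|\theta|\le(1-\eta)\pi.$$

For $|u|\ge\eta/h$ we have $\beta|u|\ge\pi$. The terms with $|t-k|\ge\eta/h$ therefore have total absolute value at most $C\pi^{-n}$. Since $|w|\le1$, all terms together have total absolute value at most $C/h$.

Apply this in each coordinate with $t=x_i/h$ and $\theta=h\xi_i$. For $x\in K'$, discarding the lattice points outside $K'+[-\eta,\eta]^d$ changes $e^{-ix\cdot\xi}$ by at most $Ch^{1-d}\pi^{-n}$. Integrate against $g$. ∎

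**Lemma 12.** *There is a Euclidean space $E_h$ of dimension at least $(1-2d\eta-o(1))|K|h^{-d}$ and a linear map $y\mapsto f_y$ from $E_h$ to $G_K$ such that*
$$\|\hat f_y\|_{L^2(Q_h)}\ge c|y|,\qquad\|f_y\|_{H^s}\le C_sh^{-s}|y|,\qquad\|f_y\|_G\le Ce^{h^{-1/2}}|y|.$$

**Proof.** Take a nonzero Gevrey bump $\phi\ge0$, supported in $[-\frac1{4d},\frac1{4d}]^d$, with $|\hat\phi(\theta)|\le Ce^{-|\theta|^{1/2}}$. The support condition gives $|\hat\phi|\ge c$ on $[-\pi,\pi]^d$.

Let $\Lambda=\{k\in\mathbb Z^d:hk+[-h/2,h/2]^d\subset K\}$, so that $h^d\#\Lambda\to|K|$. For $y\in\mathbb R^\Lambda$, set
$$f_y(x)=h^{-d/2}\sum_ky_k\phi(x/h-k),\qquad Y(\theta)=\sum_ky_ke^{-ik\cdot\theta}.$$
Then $\hat f_y(\xi)=h^{d/2}\hat\phi(h\xi)Y(h\xi)$. Periodicity of $Y$ and Parseval's identity give the $H^s$ bound. The $G$ bound follows from $h^{d/2}|Y|\le C|y|$ and $|\xi|^{1/4}-|h\xi|^{1/2}\le h^{-1/2}$.

The quadratic form $(2\pi)^{-d}\int_{hQ_h}|Y|^2$ on $\mathbb R^\Lambda$ has eigenvalues in $[0,1]$ and trace $(1-\eta)^d\#\Lambda$. Hence at most $2d\eta\#\Lambda$ eigenvalues are below $1/2$. Let $E_h$ be the span of the remaining eigenvectors. ∎

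**Proof of Theorem 2.** Since the $K_j$ are compact, we can choose $\eta$ and $\gamma<1$ with
$$\sum_j\big|K_j+[-2\eta,2\eta]^d\big|<\gamma(1-2d\eta)|K|.$$
For small $h$, the measures $g_j^h$ of Lemma 11 are then described by $p\le\gamma\dim E_h$ real parameters. Let $\nu\ge1$ bound the degree of $\mathcal P$. On $Q_h$, the transform of $\mathcal P(g^h)$ is polynomial of degree at most $\nu$ in these parameters. If all $\|g_j\|\le M$ with $M\ge1$, it differs from the transform of $\mathcal P(g)$ by at most $CM^\nu e^{-c/h}$.

Fix $f_0\in C_K^\infty$ and $\tau>0$. Regard $L^2(Q_h;\mathbb C)$ as a real Hilbert space. Project the transform of $(\mathcal P(g^h)-f_0)/\tau$ orthogonally onto $\{\hat f_y:y\in E_h\}$. Lemmas 10 and 12 give $|y|\le1$ such that $\hat f_0+\tau\hat f_y$ has $L^2(Q_h)$ distance at least $c\tau$ from the transform of every $\mathcal P(g^h)$. Since $|Q_h|\le Ch^{-d}$,
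$$\inf_{F\in\mathcal R_M}\|f_0+\tau f_y-F\|_{\rm op}\ge c\tau h^{d/2}-CM^\nu e^{-c/h}.\tag{1}$$

For part 1, take $\tau=e^{-2h^{-1/2}}$. Then $\tau f_y\to0$ in both spaces as $h\to0$, while the right side of (1) is eventually positive. Both topologies are stronger than that of $\|\cdot\|_{\rm op}$. So $\mathcal R_M$ meets each space in a nowhere dense set.

For part 2, take $f_0=0$, $\tau=h^s/C_s$, and $1/h=A\log M$ with $A$ a large constant. ∎

## Appendix B.

This appendix contains the algebra needed for Theorem 5. Let $S=\mathbb C[x_0,\dots,x_d]$, and let $S_m$ be its forms of degree $m$. A *$q$-grid* is a product of $d$ subsets of $\mathbb C$, each with $q$ elements. For $\xi\in\mathbb C^d$, put $\ell_\xi=x_0+\xi_1x_1+\dots+\xi_dx_d$.

**Lemma 13.** *Let $d\ge1$, $1\le e\le m$, and $(q-1)m\ge qe$. The ideal generated by the powers $\ell_\xi^e$, with $\xi$ in a $q$-grid, contains $S_m$.*

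**Proof.** We first show that a nonzero polynomial vanishing to order at least $\mu$ at every grid point has degree at least $q\mu$. This is clear if $d=1$ or $\mu=0$. If the polynomial is nonzero on one of the $q$ hyperplanes $x_d=\xi_d$, restrict to it and use induction on $d$. Otherwise divide by the product of their equations and use induction on $\mu$.

Every linear functional on $S_m$ has the form $F\mapsto F(\partial)H$ with $H\in S_m$. If it annihilates $\ell_\xi^eS_{m-e}$, then all derivatives of $H$ of order $m-e$ vanish at $(1,\xi)$. By Euler's identity, so do those of lower order. Thus a functional annihilating the ideal gives a polynomial $H(1,\cdot)$ vanishing to order $m-e+1$ on the grid. Since $q(m-e+1)>m$, we get $H=0$. ∎

**Lemma 14.** *Let $d\ge2$, $1\le k<L$ and $n\ge1$. Put $p=L-k$, $q=\lceil L/k\rceil$, $N=q^d$ and $m=nL+p$. There are real forms $b_i,b_i'\in S_n$ and an integer $M\ge1$ such that, for every real $F\in S_m$, both $s^MF$ and $t^MF$ can be written as*
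$$\sum_{i=1}^N(sb_i+tb_i')^p\,y_i(s,t),$$
*where the $y_i$ are polynomials in $s,t$ whose coefficients are real forms of degree $nk+p$.*

**Proof.** Let $Z\subset S_n^N$ be the set of tuples whose $p$-th powers generate an ideal not containing $S_m$. It is Zariski closed. We show that it has codimension at least two.

List the linear forms of a $q$-grid as $\ell_1,\dots,\ell_N$, and let $I=(\ell_1^{np},\dots,\ell_{N-1}^{np})$. Since $qk\ge L$, Lemma 13 gives
$$S_{nL}\subset I+(\ell_N^{np}).\tag{2}$$

Let $\lambda$ be any nonzero linear combination of $x_1$ and $x_2$. After possibly exchanging these variables, we have $x_1=\tau x_2$ modulo $\lambda$. Fix a value of $\xi_1$ different from that of $\ell_N$, which is possible because $q\ge2$. The corresponding forms reduce to
$$x_0+(\xi_2+\tau\xi_1)x_2+\xi_3x_3+\dots+\xi_dx_d.$$
These come from a $q$-grid in dimension $d-1$. By Lemma 13, $S_{m'}\subset I+(\lambda)$ for all $m'\ge nL$. Applying this $p$ times and then using (2) gives
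$$S_m\subset I+\lambda^pS_{nL}\subset I+\big((\lambda\ell_N^{n-1})^p\big).$$
Therefore
$$(\ell_1^n,\dots,\ell_{N-1}^n,\lambda\ell_N^{n-1})\notin Z\quad\text{for every }\lambda\ne0.\tag{3}$$

In particular, $Z\neq S_n^N$. Suppose $Z$ has an irreducible component $\{H=0\}$ of codimension one. The connected group $(\mathbb C^*)^N$, scaling the entries separately, preserves $Z$ and hence this component. So $H$ is homogeneous in each entry. By symmetry, we may assume it has positive degree in the last. On the tuples in (3), $H$ is then either zero or a form of positive degree in the two coefficients of $\lambda$. It vanishes for some $\lambda\ne0$, contradicting (3).

A generic projective line therefore misses the projectivization of $Z$. Real lines are Zariski dense, so there are real $b,b'$ with $sb+tb'\notin Z$ for all $(s,t)\in\mathbb C^2\setminus\{0\}$. Consider the map
$$S_{nk+p}^N\to S_m,\qquad(y_i)\mapsto\sum_i(sb_i+tb_i')^py_i.$$
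Its maximal minors are real polynomials in $s,t$ with no common zero except the origin. By the Nullstellensatz, their ideal contains $s^M$ and $t^M$ for some $M$. Taking real parts makes the coefficients real. By Cramer's rule, each maximal minor times $F$ has a polynomial preimage. ∎

## Appendix C.

We now pass from forms to smooth filters.

**Lemma 15.** *Let $\mathcal B\subset C_c^\infty(\mathbb R^d)$ be bounded, $\delta>0$ and $M\ge1$. There are smooth radial $\varphi,\psi$, supported in $\{|x|\le\delta\}$, such that every $f\in\mathcal B$ equals*
$$\varphi^{*M}*u+\psi^{*M}*v.$$
*The functions $u,v$ range over a bounded subset of $C_c^\infty(\mathbb R^d)$, are supported within $M\delta$ of $\operatorname{supp}f$, and are radial if $f$ is.*

**Proof.** Let $E$ be the integrable fundamental solution of $1-\Delta$. It is radial and smooth away from zero, and all its derivatives decay exponentially. Let $\chi_j$ be a radial cutoff supported in $\{|x|\le2^{-j}\delta\}$ and equal to one near zero. Put $\varphi_j=\chi_j\lambda_j^dE(\lambda_j\,\cdot)$. Then
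$$(1-\lambda_j^{-2}\Delta)\varphi_j=\delta_0-\rho_j,$$
where $\rho_j$ is smooth and tends to zero in $C^\infty$ as $\lambda_j\to\infty$.

The function $w=\sup_{f\in\mathcal B}|\hat f|$ decreases faster than every power. We can therefore choose $\lambda_1\ge1$ and $\lambda_{j+1}\ge2\lambda_j$ so that
$$|\hat\rho_j(\xi)|\le2^{-j}(1+|\xi|)^{-j}\ \text{ for all }\xi,\qquad w(\xi)\le(1+|\xi|^2)^{-j^2}\ \text{ for }|\xi|\ge\lambda_j.$$
Define
$$\Omega=\prod_{j\ge1}(1+|\xi|^2/\lambda_j^2),\qquad\hat\varphi=\prod_{j\ge1}\hat\varphi_j,\qquad\hat\psi=\sum_{j\ge1}\hat\rho_j\prod_{i<j}(1-\hat\rho_i).$$
Then $\Omega\hat\varphi=\prod_j(1-\hat\rho_j)=1-\hat\psi$. Both $\hat\psi$ and $\hat\varphi$ decrease rapidly, so $\varphi$ and $\psi$ are smooth. They are distributional limits of functions supported in $\{|x|\le\delta\}$.

For $\lambda_j\le|\xi|<\lambda_{j+1}$ we have $\Omega\le C(1+|\xi|^2)^j$. Thus $\Omega^aw$ decreases rapidly for each $a\in\mathbb N$. The partial products of $\Omega$ are symbols of differential operators. By dominated convergence, $\Omega^a\hat f$ is the transform of a smooth function supported in $\operatorname{supp}f$, with bounds uniform over $\mathcal B$.

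Finally, expand $\hat f=(\Omega\hat\varphi+\hat\psi)^{2M-1}\hat f$. Each term contains $\hat\varphi^M$ or $\hat\psi^M$, together with $M-1$ further factors $\hat\varphi$ or $\hat\psi$. ∎

**Proof of Theorem 5.** Choose a rational polytope $P\subset B$ with $0$ in its interior, such that the interior of $LP$ contains a compact set supporting all of $\mathcal B$. Choose $h>0$ so that $P/h$ has integer vertices.

Let $A_j$ be the real span of the monomials $z^\alpha$ with $\alpha\in(jP/h)\cap\mathbb Z^d$. The graded algebra $A=\bigoplus_jA_j$ has dimension $d+1$. It is finitely generated by Gordan's lemma, and integral over the subalgebra generated by the vertex monomials in $A_1$. Graded Noether normalization gives $x_0,\dots,x_d\in A_1$ such that $A$ is a finite module over $\mathbb R[x_0,\dots,x_d]$. Let $e$ bound the degrees of homogeneous module generators. With $S_j$ now denoting real forms,
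$$A_{j+e}=S_jA_e\quad\text{for all }j\ge0.\tag{4}$$

Let $n$ be large, and take $p,m,b_i,b_i',M$ from Lemma 14. Identify $z^\alpha$ with $\delta_{h\alpha/n}$. Products become convolutions, and elements of $A_j$ become measures supported in $(j/n)P$.

A smooth partition of unity at scale $h/n$ gives
$$f=\sum_\alpha z^\alpha*f_\alpha,\qquad\operatorname{supp}f_\alpha\subset[-h/n,h/n]^d.$$
For large $n$, only indices with $h\alpha/n\in LP$ occur. For these, $z^\alpha\in A_{m+e}$, because $0\in P$. By (4) and Lemma 14,
$$s^Mz^\alpha=\sum_i(sb_i+tb_i')^py_{i\alpha}(s,t),\qquad t^Mz^\alpha=\sum_i(sb_i+tb_i')^py'_{i\alpha}(s,t),$$
where the polynomials $y_{i\alpha},y'_{i\alpha}$ have coefficients in $A_{nk+p+e}$. Let $M'$ bound their degrees in $s,t$.

Apply Lemma 15 to the bounded family of all $f_\alpha$, obtaining $f_\alpha=\varphi^{*M}*u_\alpha+\psi^{*M}*v_\alpha$. Substitute $(s,t)=(\varphi,\psi)$ and set
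$$a_i=\varphi*b_i+\psi*b_i',\qquad g_i=\sum_\alpha\big(y_{i\alpha}(\varphi,\psi)*u_\alpha+y'_{i\alpha}(\varphi,\psi)*v_\alpha\big).$$
These functions are smooth, the $a_i$ do not depend on $f$, and $f=\sum_ia_i^{*p}*g_i$.

Each $a_i$ is supported within $\delta$ of $P$. Each $g_i$ is supported within $\sqrt d\,h/n+(M+M')\delta$ of $(k+(p+e)/n)P$. Choosing first $n$ large and then $\delta$ small puts these sets inside $B$ and $kB$ respectively. The uniform bounds come from Lemma 15. ∎

**Proof of Proposition 9.** Choose $\rho<r$ with $\operatorname{supp}f\subset\{|x|<L\rho\}$, and choose $0<\eta<r-\rho$. Let $u$ be any smooth radial function supported in $\{|x|\le L\rho\}$. Then $\hat u(\xi)=\hat F(|\xi|)$, where $F$ is smooth, even and supported in $[-L\rho,L\rho]$.

Let $\chi$ be smooth, zero near $0$, and equal to one on $[\eta,\infty)$. Suppose an even $F$ is supported in $|x|\le(j+1)\rho+\eta$, with $j\ge1$. Put $F_j(x)=\chi(|x|)F(j\rho+|x|)$. Then $F-(\delta_{j\rho}+\delta_{-j\rho})*F_j$ is even and supported in $|x|\le j\rho+\eta$.

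Iterate from $j=L-1$ down to $j=1$, and write $\cos(j\rho\zeta)$ as a polynomial in $\cos(\rho\zeta)$. This gives
$$\hat F(\zeta)=\sum_{j=0}^{L-1}\cos^j(\rho\zeta)\,\hat H_j(\zeta),$$
with $H_j$ smooth, even and supported in $|x|\le\rho+\eta$.

Since $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$ on $\mathbb C^d$, the Paley–Wiener–Schwartz theorem yields $u=\sum_{j<L}w^{*j}*g_j$. Here $\hat w=\cos(\rho|\xi|)$, the distribution $w$ is supported in $|x|\le\rho$, and the $g_j$ are smooth and supported in $|x|\le\rho+\eta$.

The recursion
$$X_{j+1}=w*X_j,\qquad Y_{j+1}=Y_j+g_j*X_j,\qquad Y_0=0,$$
gives $Y_L=u*X_0$. It uses $L$ layers, two channels and at most $3L$ nonzero entries. Convolving every entry with a smooth $\varphi$ of small support gives smooth filters and computes $\varphi^{*L}*u$. Apply Lemma 15 to $f$ with $M=L$ and small $\delta$, and run the two resulting networks in parallel. ∎

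## Appendix D.

For a cube $Q$, let $e_l^Q$, $l\in\mathbb N^d$, be its orthonormal Dirichlet sine basis, extended by zero. These functions are uniformly bounded. Their Hölder constants of exponent $\gamma\le1$ are $O(|l|^\gamma)$.

**Proof of Theorem 7, part 1.** Choose $a>d/2$ with $a(L-1)<s$. Use a fine, smooth, locally finite partition of unity in each variable to write $\kappa=\sum_\alpha\kappa_\alpha$. Discard the pieces that vanish on $D\times D$.

Each remaining piece is supported in the interior of a product $Q_{\alpha,L}\times Q_{\alpha,0}$ of small cubes. These cubes contain points of $D$ at distance at most $\rho$. Divide the segment between those points into $L$ equal parts, and place small cubes $Q_{\alpha,1},\dots,Q_{\alpha,L-1}\subset D$ near the division points.

Since $\rho/L<r$, we can make all distances between consecutive cubes less than $r$. The family is locally finite. By perturbing centres and shrinking, we can also make all the intermediate cubes pairwise disjoint.

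Fix $\alpha$, write $e_l^t=e_l^{Q_{\alpha,t}}$, and expand $\kappa_\alpha(x,y)=\sum_lc_l(x)e_l^0(y)$. With independent random signs $\epsilon_l^t$, define
$$\kappa_{\alpha,t}(z',z)=\sum_l\epsilon_l^t\,|l|^{-a}e_l^t(z')e_l^{t-1}(z),\qquad1\le t<L,$$
$$\kappa_{\alpha,L}(x,z)=\sum_l\Big(\prod_{t<L}\epsilon_l^t\Big)|l|^{a(L-1)}c_l(x)e_l^{L-1}(z).$$

For $s'<s$, the functions $\kappa_\alpha(x,\cdot)$ are bounded in $H^{s'}$, so $\sup_x\sum_l|l|^{2s'}|c_l(x)|^2<\infty$. Also, $x\mapsto(c_l(x))_l$ is Hölder continuous into $\ell^2$. By interpolation, so is $x\mapsto(|l|^{a(L-1)}c_l(x))_l$. Together with $a>d/2$, these bounds show that, in each series, the sequence of terms is a Hölder continuous $\ell^2$-valued function of the two variables.

Each series converges in $L^2$ by orthogonality, and within each series the signs are independent. Khintchine's inequality and Kolmogorov's continuity theorem show that all $L$ sums almost surely have continuous representatives. Fix such signs. Orthonormality gives
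$$\kappa_{\alpha,L}\circ\dots\circ\kappa_{\alpha,1}=\kappa_\alpha$$
almost everywhere, and hence everywhere by continuity.

The locally finite sums $\kappa^{(t)}=\sum_\alpha\kappa_{\alpha,t}$ are continuous and truncated. Because the intermediate cubes are disjoint, all cross terms in $\kappa^{(L)}\circ\dots\circ\kappa^{(1)}$ vanish. This composition therefore equals $\kappa$ on $D\times D$. ∎

**Proof of Theorem 7, part 2.** Choose congruent closed cubes $Q,Q'\subset D$ with all mutual distances in $((L-1)r,Lr)$. Extending their sine functions periodically, consider
$$F(x,y)=\sum_l\epsilon_l\,|l|^{-Ld/2}e_l^Q(x)e_l^{Q'}(y).$$
Each summand is a Laplace eigenfunction on a torus, with eigenvalue proportional to $|l|^2$.

Fix $s<s'<(L-1)d/2$. Since $\sum_l|l|^{2s'-Ld}<\infty$, Khintchine's inequality shows that almost surely $(1-\Delta)^{s'/2}F\in L^p$ for every finite $p$. Sobolev embedding then gives $F\in C^s$. Multiply $F$ by a smooth cutoff equal to one on $Q\times Q'$ and supported in a small neighbourhood of it. The result is some $\kappa\in\mathcal K_s$.

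Since $\kappa$ does not vanish on $Q\times Q'$, any factorization into truncated kernels has at least $L$ factors. If these were square integrable, the operator would lie in $\mathcal S_{2/L}$, and so would its compression from $L^2(Q')$ to $L^2(Q)$. That compression has singular values $|l|^{-Ld/2}$, and $\sum_l|l|^{-d}=\infty$. ∎
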